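\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ravg}{r_{\mathrm{average}}}
\newcommand{\OPT}{SC_{\mathrm{OPT}}}

\title{Linking Tasks to Improve Scheduling Without Payments,\\ Pointwise and on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In scheduling without payments, $m$ tasks are assigned to $n$ strategic unrelated machines that are bound by the execution times they declare. Koutsoupias's truthful mechanism K has the optimal worst-case ratio $\frac{n+1}{2}$ for social cost. For independent costs drawn from task-specific distributions with minima $t^j_{\min}>0$, Gao and Zhang showed that its average-case ratio converges to $\sum_j(\E[1/t^j])^{-1}/\sum_j t^j_{\min}$ as $n\to\infty$. They asked for a lower bound and for a better mechanism. We answer both questions. We first construct a truthful, polynomial-time mechanism C that uses no prior and that costs every machine at most what K does, on every input. In particular, C is worst-case optimal. Next, in the setting of Gao and Zhang, we show that its average-case ratio converges to
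\[
\Big(\min_{w\ge0,\ \sum_j w_j=1}\E\Big[\max_j \frac{w_j}{t^j}\Big]\Big)^{-1}\Big/\sum_j t^j_{\min},
\]
and that no truthful mechanism has a smaller limit. This constant is strictly below that of K whenever $m\ge2$ and the costs are not deterministic. For i.i.d.\ Pareto costs of index $\alpha$, it is $1+\frac{1}{m\alpha}$ in place of $1+\frac1\alpha$. Last, we show that the convergence is uniform in $m$ if, up to scaling, the distributions come from a fixed finite family with a finite moment of some positive order.
\end{abstract}

\section{Introduction}

An allocation algorithm often has to obtain its input from the very agents whom its output affects. Algorithmic mechanism design \cite{NR} asks how much efficiency is lost if the algorithm must be \emph{truthful}, so that no agent gains from a false report. The loss is usually measured by the \emph{approximation ratio} on the least favorable input.

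Mechanisms with the same worst-case ratio can behave very differently on typical inputs. The \emph{average-case approximation ratio} tells them apart by averaging over a distribution of inputs. Two design questions then arise: what is the best average-case ratio, and must the worst-case guarantee be weakened to reach it?

We study these questions for scheduling unrelated machines without payments, in the model of Koutsoupias \cite{Kou}. Every machine wants to work as little as possible, and a machine that overstates an execution time must really spend the stated time. The designer minimizes the total time. Koutsoupias gave two truthful mechanisms, K and P, with worst-case ratios $\frac{n+1}{2}$ and $n$, and proved that the former ratio is optimal. Gao and Zhang \cite{GZ} proved that K is never worse than P. Their main theorem determines the limiting average-case ratio of K for independent costs with task-specific distributions, and they showed that P has the same limit. They left open whether this limit can be improved and what the lower bound is.

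\subsection{Our contribution}

Mechanisms K and P treat each task separately. We introduce a mechanism C (for ``capped'') that links the tasks. The cost of a machine under C is its cost under K, capped at the optimal fractional makespan of the other machines.

\begin{itemize}
\item \emph{Pointwise.} On every input these capped costs can be realized exactly, and in such a way that the mechanism is truthful (Theorem~\ref{thm:point}). So no machine is worse off than under K, and C keeps the optimal worst-case ratio.
\item \emph{On average.} Let $m$ be fixed and let the machines' cost vectors be i.i.d.\ and bounded away from zero. Let the costs of one machine be independent across tasks, as in \cite{GZ}, or more generally associated. We determine the best limiting ratio of truthful mechanisms as $n\to\infty$, and show that C attains it without knowing the distribution (Theorem~\ref{thm:main}). In addition:
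\begin{itemize}
\item The optimal constant is strictly smaller than that of \cite{GZ} unless all cost vectors are proportional. The gain can approach a factor of $m$ (Theorem~\ref{thm:strict}).
\item If the costs have finite means, Bayesian truthful mechanisms do no better (Theorem~\ref{thm:bic}).
\item For independent tasks whose distributions are rescalings of finitely many laws with a finite moment of positive order, both bounds hold uniformly in the number and the sizes of the tasks (Theorem~\ref{thm:uniform}).
\item For bounded, associated costs, we also find the optimal limit when the machines form finitely many large public classes, and when they are i.i.d.\ given a hidden state (Theorem~\ref{thm:ext}). The result for classes uses a different mechanism, which depends on the prior.
\end{itemize}
\end{itemize}

\subsection{Related work}

The model, mechanisms K and P, and the use of the monotonicity of a truthful machine's cost are due to Koutsoupias \cite{Kou}. Zhang \cite{Zha} bounded the average-case ratio of K for one task by a distribution dependent constant. Gao and Zhang \cite{GZ} found its exact limit for any fixed number of tasks. To our knowledge, theirs is the best previous average-case bound, and no average-case lower bound for general truthful mechanisms was known. We use their single-integral formula for K.

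The closest earlier mechanism that links tasks is the LP mechanism of Giannakopoulos, Koutsoupias and Kyropoulou \cite{GKK}, which was designed for makespan. It outputs an optimal fractional schedule, and it is truthful because all machines bear the same cost, much as in the Equal Cost mechanism of Fotakis and Tzamos \cite{FT}. Our cap is motivated by it, and our analysis shows that it too reaches the optimal average-case limit. For one task, however, it coincides with P, so its worst-case ratio for social cost is $n$.\footnote{A remark in \cite{GKK} says that the algorithms there have ratio $1$ for the sum of costs. With the ratio as defined here, this cannot apply to a truthful mechanism, by the lower bound of \cite{Kou}.} The general idea that linking decisions relaxes incentive constraints is due to Jackson and Sonnenschein \cite{JS}, who consider Bayesian equilibria with many independent copies of a problem. Our lower bound uses the correlation inequality of Harris \cite{Har}, in the form given by Esary, Proschan and Walkup \cite{EPW}.

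With payments and the makespan objective, prior-independent mechanisms were studied by Chawla et al.\ \cite{CHMS}. The worst-case ratio of truthful-in-expectation mechanisms in that setting was settled recently \cite{ACKKS,Li,WXZ}. Those results concern different incentive constraints, and we do not use them.

\section{Preliminaries}

There are $n\ge2$ machines and $m\ge1$ tasks. Machine $i$ has a private cost vector $\bt_i=(t_i^j)_{j\in[m]}\in(0,\infty)^m$. We write $\bt_{-i}$ for the vectors of the other machines, $\bt^j=(t_i^j)_{i\in[n]}$ for the costs of task $j$, and $t^j_{(1)}\le t^j_{(2)}\le\cdots$ for their order statistics. Inequalities between vectors, and positive parts $(\cdot)_+$, are coordinatewise.

An \emph{allocation} is a matrix of probabilities $p_i^j\ge0$ with $\sum_i p_i^j=1$ for every $j$. A mechanism is a measurable map from reports to allocations. A machine $i$ with true vector $\bs$ that reports $\bt_i$ incurs the cost $\sum_j p_i^j(\bt)\max\{s^j,t_i^j\}$. The mechanism is \emph{truthful} if the report $\bt_i=\bs$ minimizes this cost, for all $i$, $\bs$ and $\bt_{-i}$. For a truthful mechanism M, let
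\[
c_i^M(\bt)=\bt_i\cdot\bp_i(\bt),\qquad SC_M(\bt)=\sum_i c_i^M(\bt),\qquad \OPT(\bt)=\sum_j t^j_{(1)}.
\]
The worst-case and average-case ratios are
\[
r_{\mathrm{worst}}(M)=\sup_{\bt}\frac{SC_M(\bt)}{\OPT(\bt)},\qquad
\ravg(M)=\E\left[\frac{SC_M(\bt)}{\OPT(\bt)}\right].
\]

\noindent\textbf{Mechanism K} \cite{Kou}, in the form of \cite{GZ}: A task with reported costs $\tau=(\tau_1,\dots,\tau_n)$ goes to machine $i$ with probability $\kappa_i(\tau)/\tau_i$, where
\[
\kappa_i(\tau)=\int_0^{\tau_i}\prod_{k\ne i}\Big(1-\frac{x}{\tau_k}\Big)_+dx .
\]
Thus $c_i^K(\bt)=\sum_j\kappa_i(\bt^j)$. We denote the resulting allocation by $\bp^K$. Koutsoupias \cite{Kou} proved that $r_{\mathrm{worst}}(K)=\frac{n+1}{2}$, and that this is the smallest worst-case ratio of a truthful mechanism.

The function $\kappa_i$ is nondecreasing in every argument and homogeneous of degree one. It is differentiable and concave in $\tau_i$, because the integrand is continuous and nonincreasing. Moreover,
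\begin{equation}\label{eq:kappa}
\sum_i\frac{\kappa_i(\tau)}{\tau_i}=1,\qquad \kappa_i(\tau)\le\Big(\sum_{k\neq i}\frac1{\tau_k}\Big)^{-1},
\end{equation}
where the inequality follows from $(1-u)_+\le e^{-u}$.

\medskip
\noindent\textbf{Mechanism P} \cite{Kou}: Task $j$ goes to machine $i$ with probability proportional to $1/t_i^j$.

\medskip
Let $\Delta=\{w\in[0,1]^m:\sum_jw_j=1\}$. For $w\in\Delta$ and a cost vector $\bs$, put
\[
g_w(\bs)=\max_j\frac{w_j}{s^j}.
\]
If task $j$ is worth $w_j$, this is the largest value that the machine can produce per unit of time. That is,
\begin{equation}\label{eq:value}
w\cdot x\le g_w(\bs)\,(\bs\cdot x)\qquad\text{for all }x\ge0.
\end{equation}
Let $T_{-i}$ be the minimum of $\max_{k\ne i}\bt_k\cdot\bp_k$ over the allocations with $\bp_i=0$. It is the optimal fractional makespan without machine $i$, and it depends only on $\bt_{-i}$. Summing \eqref{eq:value} over the machines in a minimizing allocation gives
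\begin{equation}\label{eq:dual}
T_{-i}\sum_{k\ne i}g_w(\bt_k)\ge1\qquad\text{for all }w\in\Delta .
\end{equation}

\section{Pointwise Comparison}

In this section we define mechanism C, prove that it is well defined and truthful, and compare it with K. No distribution is involved.

\medskip
\noindent\textbf{Mechanism C}: Given the reports $\bt$, compute the \emph{budgets} and the \emph{compulsory shares}
\[
b_i(\bt)=\min\{c_i^K(\bt),\,T_{-i}\},\qquad
z_i^j=\begin{cases}\prod_{k\ne i}\big(1-t_i^j/t_k^j\big)_+&\text{if }c_i^K(\bt)<T_{-i},\\[2pt] 0&\text{otherwise.}\end{cases}
\]
Output the lexicographically smallest solution $\bp$ of the linear system
\begin{equation}\label{eq:system}
\sum_i p_i^j=1\ \ (j\in[m]),\qquad \bt_i\cdot\bp_i=b_i(\bt)\ \ (i\in[n]),\qquad \bp\ge\bz .
\end{equation}

The compulsory shares deter a machine from understating its costs. The difficulty is to show that \eqref{eq:system} has a solution when some machines are capped and others are not. We start by observing that $\bz_i$ is a supergradient of the budget.

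\begin{lemma}\label{lem:super}
For every input $\bt$ we have $0\le\bz\le\bp^K$. For every machine $i$ and every cost vector $\bs$,
\[
b_i(\bs,\bt_{-i})\le b_i(\bt)+\bz_i\cdot(\bs-\bt_i).
\]
\end{lemma}

\begin{proof}
The probability $\kappa_i(\bt^j)/t_i^j$ is the average over $[0,t_i^j]$ of a nonincreasing integrand. It is therefore at least the value of the integrand at $t_i^j$, which is at least $z_i^j$.

If $c_i^K(\bt)<T_{-i}$, then $\bz_i$ is the gradient at $\bt_i$ of the concave function $c_i^K(\cdot,\bt_{-i})$. Hence
\[
b_i(\bs,\bt_{-i})\le c_i^K(\bs,\bt_{-i})\le c_i^K(\bt)+\bz_i\cdot(\bs-\bt_i)=b_i(\bt)+\bz_i\cdot(\bs-\bt_i).
\]
Otherwise $\bz_i=0$ and $b_i(\bs,\bt_{-i})\le T_{-i}=b_i(\bt)$.
\end{proof}

After the compulsory shares are handed out, the remaining part of task $j$ and the remaining budget of machine $i$ are
\[
\rho_j=1-\sum_i z_i^j,\qquad \ell_i=b_i(\bt)-\bt_i\cdot\bz_i .
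\]
Both are nonnegative, because $\bz\le\bp^K$ and because, for each $i$, either $\bz_i=0$ or $b_i(\bt)=\bt_i\cdot\bp_i^K$. The next lemma says that the remaining budgets can produce the value of the remaining tasks, however the tasks are valued. Its proof compares the input with one in which all cost vectors are multiples of $w$.

\begin{lemma}\label{lem:cover}
For every $w\in\Delta$ with positive entries, $\sum_i g_w(\bt_i)\,\ell_i\ge w\cdot\rho$.
\end{lemma}

\begin{proof}
Put $\tau_k=1/g_w(\bt_k)$, so that $\bt_k\ge\tau_kw$ for all $k$. Fix $i$. By the monotonicity and homogeneity of $\kappa_i$,
\[
c_i^K(\tau_iw,\bt_{-i})\ge\sum_j\kappa_i(w_j\tau)=\kappa_i(\tau).
\]
By \eqref{eq:dual} and \eqref{eq:kappa}, we also have $T_{-i}\ge(\sum_{k\ne i}1/\tau_k)^{-1}\ge\kappa_i(\tau)$. These two bounds and Lemma~\ref{lem:super} give
\[
\kappa_i(\tau)\le b_i(\tau_iw,\bt_{-i})\le b_i(\bt)+\bz_i\cdot(\tau_iw-\bt_i)=\ell_i+\tau_i\,w\cdot\bz_i .
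\]
Divide by $\tau_i$ and sum over $i$. By \eqref{eq:kappa},
\[
1\le\sum_i g_w(\bt_i)\,\ell_i+\sum_i w\cdot\bz_i=\sum_i g_w(\bt_i)\,\ell_i+1-w\cdot\rho .\qedhere
\]
\end{proof}

The budgets must also be spent exactly. This is possible because they do not exceed the costs under K.

\begin{lemma}\label{lem:feasible}
The system \eqref{eq:system} has a solution for every input.
\end{lemma}

\begin{proof}
Let $\mathcal L\subset\mathbb R^n$ be the set of load vectors $(\bt_i\cdot\mathbf q_i)_{i\in[n]}$ of the matrices $\mathbf q\ge0$ with $\sum_iq_i^j=\rho_j$ for all $j$. It suffices to show that $\ell\in\mathcal L$, since then $\bp=\bz+\mathbf q$ solves \eqref{eq:system}. The set $\mathcal L$ is compact and convex, with support function
\[
h(y)=\max_{v\in\mathcal L}y\cdot v=\sum_j\rho_j\max_i y_it_i^j .
\]
So we must check that $y\cdot\ell\le h(y)$ for every $y\in\mathbb R^n$.

Suppose first that some coordinate of $y$ is nonnegative. Then $h(y)=h(y_+)$. The matrix $\bp^K-\bz$ has a load vector $v\in\mathcal L$, and $v\ge\ell\ge0$ because $c_i^K\ge b_i$. Hence
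\[
y\cdot\ell\le y_+\cdot\ell\le y_+\cdot v\le h(y_+)=h(y).
\]

Otherwise $y=-u$ with all $u_i>0$. Put $w_j=\min_iu_it_i^j>0$, and scale $u$ so that $w\in\Delta$. Then $g_w(\bt_i)\le u_i$ for all $i$, and $h(y)=-w\cdot\rho$. Lemma~\ref{lem:cover} gives $u\cdot\ell\ge w\cdot\rho$, as required.
\end{proof}

\begin{theorem}\label{thm:point}
Mechanism C is truthful and runs in polynomial time on rational inputs. For every input $\bt$ and every machine $i$,
\[
c_i^C(\bt)=\min\{c_i^K(\bt),T_{-i}\}.
\]
In particular, $SC_C(\bt)\le SC_K(\bt)$ on every input, and $r_{\mathrm{worst}}(C)\le\frac{n+1}{2}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:feasible} the mechanism is well defined, and its costs are given by \eqref{eq:system}. Computing it takes $nm$ integrals of polynomials of degree $n-1$ and polynomially many linear programs.

Suppose that machine $i$ has true vector $\bs$ and reports $\bt_i$. As $\bp_i\ge\bz_i\ge0$, its cost is
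\[
b_i(\bt)+\bp_i\cdot(\bs-\bt_i)_+\ \ge\ b_i(\bt)+\bz_i\cdot(\bs-\bt_i)\ \ge\ b_i(\bs,\bt_{-i}),
\]
by Lemma~\ref{lem:super}. The right-hand side is its cost when it reports $\bs$.
\end{proof}

For a single task, \eqref{eq:kappa} shows that the cap has no effect, and C coincides with K.

\section{Average-case Approximation Ratio}

In this section we find the best limiting ratio of a truthful mechanism and show that C attains it.

Let $\bt_1,\dots,\bt_n$ be drawn independently from a distribution $D$ on cost vectors. Let $F^j$ be the distribution function of coordinate $j$, and let $t^j_{\min}$ be the left endpoint of its support. We assume throughout that $t^j_{\min}>0$. With $\bs\sim D$, define
\[
A=\sum_jt^j_{\min},\qquad H_j=\frac{1}{\E[1/s^j]},\qquad H=\sum_jH_j,\qquad
\Gamma=\Gamma(D)=\Big(\min_{w\in\Delta}\E[g_w(\bs)]\Big)^{-1}.
\]
The minimum exists and is positive, as $w\mapsto\E[g_w(\bs)]$ is continuous and positive. In this notation, the main theorem of \cite{GZ} says that $\ravg(K)\to H/A$ when $D=F^1\times\dots\times F^m$.

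The distribution $D$ is \emph{associated} if $\E[f_1(\bs)f_2(\bs)]\ge\E[f_1(\bs)]\,\E[f_2(\bs)]$ for all bounded, measurable, coordinatewise nondecreasing $f_1,f_2$. Every product distribution is associated, and so is the law of any vector of nondecreasing functions of independent random variables \cite{Har,EPW}. An example is a random slowness factor of the machine multiplied by independent task-specific factors.

We begin with the upper bound, which does not need association. The first lemma explains $\Gamma$: a large population in which all machines work equally long can finish the tasks in total time $\Gamma$.

\begin{lemma}\label{lem:pop}
There is a measurable map $\bs\mapsto x(\bs)\in[0,\infty)^m$ such that $\bs\cdot x(\bs)=\Gamma$ almost surely and $\E[x^j(\bs)]\ge1$ for all $j$. In particular, $x^j\le\Gamma/t^j_{\min}$ almost surely.
\end{lemma}

\begin{proof}
The maps $x\ge0$ with $\bs\cdot x(\bs)=\Gamma$ almost surely form a closed, bounded, convex subset of $L^2(D;\mathbb R^m)$, which is therefore weakly compact. So their means form a compact convex set $S\subset\mathbb R^m$. If $S$ missed $[1,\infty)^m$, strict separation would give $w\in\Delta$ with $w\cdot v<1$ for all $v\in S$. But the map that spends all the time $\Gamma$ on the first task maximizing $w_j/s^j$ has $w\cdot\E[x]=\Gamma\,\E[g_w(\bs)]\ge1$.
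\end{proof}

\begin{lemma}\label{lem:upper}
Let $L=\Gamma/\min_jt^j_{\min}$. For every $D$, every $n\ge2$ and every $\varepsilon\in(0,1)$,
\[
\ravg(C)\le\frac{n}{(1-\varepsilon)(n-1)}\cdot\frac{\Gamma}{A}+\frac{mn(n+1)}{2}\exp\Big(-\frac{\varepsilon^2(n-1)}{2L}\Big).
\]
\end{lemma}

\begin{proof}
Take $x$ from Lemma~\ref{lem:pop}, and let $X_i^j=\sum_{k\ne i}x^j(\bt_k)$. This is a sum of independent variables in $[0,L]$, and its mean is at least $n-1$. By the Chernoff bound and a union bound, $X_i^j\ge(1-\varepsilon)(n-1)$ holds for all $i$ and $j$, except with probability at most $mn\exp(-\varepsilon^2(n-1)/(2L))$.

When these inequalities hold, the allocation $p_k^j=x^j(\bt_k)/X_i^j$, $k\ne i$, shows that
\[
T_{-i}\le\frac{\Gamma}{(1-\varepsilon)(n-1)}\qquad\text{for every }i.
\]
Since $SC_C\le\sum_iT_{-i}$ and $\OPT\ge A$, this gives the first term. In the remaining case the ratio is at most $\frac{n+1}{2}$ by Theorem~\ref{thm:point}.
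\end{proof}

Next comes the lower bound. Truthfulness prevents a faster machine from working longer than it would if it were slower. Under association, working time and productivity are then negatively correlated.

\begin{lemma}\label{lem:lower}
If $D$ is associated, then for every $n\ge2$ and every truthful mechanism M,
\[
\ravg(M)\ge\Gamma\cdot\E\Big[\Big(\sum_jt^j_{(2)}\Big)^{-1}\Big].
\]
\end{lemma}

\begin{proof}
Choose $w\in\Delta$ with $\E[g_w(\bs)]=1/\Gamma$, and fix $i$ and $\bt_{-i}$. If $\bs\le\bs'$, a machine with true vector $\bs$ that reports $\bs'$ incurs exactly $c_i^M(\bs',\bt_{-i})$. By truthfulness, $c_i^M(\cdot,\bt_{-i})$ is therefore nondecreasing. The function $g_w$ is nonincreasing, and it is bounded on $\prod_j[t^j_{\min},\infty)$. By \eqref{eq:value} and association,
\begin{equation}\label{eq:harris}
\E[w\cdot\bp_i\mid\bt_{-i}]\le\E[g_w(\bt_i)\,c_i^M\mid\bt_{-i}]\le\frac1\Gamma\,\E[c_i^M\mid\bt_{-i}].
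\end{equation}
If $c_i^M$ is unbounded, we apply association to its truncations and use monotone convergence.

Let $O_i=\sum_j\min_{k\ne i}t_k^j$. It depends only on $\bt_{-i}$, and $\OPT\le O_i\le\sum_jt^j_{(2)}$. Hence
\[
\ravg(M)\ge\sum_i\E\Big[\frac{c_i^M}{O_i}\Big]\ge\Gamma\sum_i\E\Big[\frac{w\cdot\bp_i}{O_i}\Big]\ge\Gamma\,\E\bigg[\frac{\sum_iw\cdot\bp_i}{\sum_jt^j_{(2)}}\bigg].
\]
Finally, $\sum_iw\cdot\bp_i=\sum_jw_j=1$.
\end{proof}

The two bounds meet, which gives our main result.

\begin{theorem}\label{thm:main}
Fix $m$ and an associated distribution $D$ with all $t^j_{\min}>0$, for example $D=F^1\times\dots\times F^m$. If the cost vectors are i.i.d.\ from $D$, then
\[
\lim_{n\to\infty}\ravg(C)\ =\ \lim_{n\to\infty}\Big(\inf_{M\ \mathrm{truthful}}\ravg(M)\Big)\ =\ \frac{\Gamma}{A}.
\]
The infimum includes mechanisms that depend on $D$. The bound $\ravg(C)\le\Gamma/A+O_D(\sqrt{\log n/n})$ holds even without association.
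\end{theorem}

\begin{proof}
For large $n$, apply Lemma~\ref{lem:upper} with $\varepsilon=\sqrt{6L\ln n/(n-1)}$. The second term is then at most $m/n$, and the upper bound follows. As $n\to\infty$, each $t^j_{(2)}$ tends to $t^j_{\min}$ in probability, and $(\sum_jt^j_{(2)})^{-1}\le1/A$. So the bound of Lemma~\ref{lem:lower} tends to $\Gamma/A$. Since C is truthful, both limits equal $\Gamma/A$.
\end{proof}

Linking the tasks is necessary for any improvement on \cite{GZ}. If M runs a truthful single-task mechanism on each task, then \eqref{eq:harris} applies to each task $j$ separately, with $H_j$ in place of $\Gamma$. The same proof gives $\ravg(M)\ge H/A-o(1)$.

The LP mechanism of \cite{GKK} gives every machine a cost equal to the optimal fractional makespan. Its social cost is thus at most $\min\{\sum_iT_{-i},\,n\OPT\}$, and the proof of Theorem~\ref{thm:main} shows that its ratio also tends to $\Gamma/A$. Unlike C, it is not worst-case optimal.

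\subsection{Interpreting the optimal ratio}

Suppose that all $nm$ costs are i.i.d.\ with distribution function $F$. The function $w\mapsto\E[g_w(\bs)]$ is convex and symmetric, so the uniform vector minimizes it. Therefore
\begin{equation}\label{eq:iid}
\frac{\Gamma}{A}=\Big(\E\Big[\frac{t_{\min}}{\min_js^j}\Big]\Big)^{-1},\qquad\text{whereas}\qquad
\frac HA=\Big(\E\Big[\frac{t_{\min}}{s^1}\Big]\Big)^{-1}.
\end{equation}
A single draw from $F$ is replaced by the best of $m$ draws.

\smallskip
\noindent\textbf{Pareto Distribution.} Let $F(t)=1-(t_{\min}/t)^\alpha$. The minimum of $m$ draws is Pareto with index $m\alpha$, so
\[
\ravg(C)\to1+\frac1{m\alpha},\qquad \ravg(K)\to1+\frac1\alpha .
\]
For the value $\alpha=\log_45$ considered in \cite{GZ}, the limit for K is about $1.861$ for every $m$. The limit for C is about $1.431$ with two tasks and $1.086$ with ten.

\smallskip
\noindent\textbf{Exponential Distribution.} Let $F(t)=1-e^{-\lambda(t-t_{\min})}$ and $\theta=m\lambda t_{\min}$. The minimum of $m$ draws has the same form with rate $m\lambda$, so
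\[
\ravg(C)\to\Big(\theta e^{\theta}\int_\theta^\infty\frac{e^{-u}}{u}\,du\Big)^{-1}\le1+\frac1\theta ,
\]
where the bound is Jensen's inequality. With $\lambda t_{\min}=2$ and ten tasks, this is at most $1.05$, against about $1.384$ for K.

\subsection{An improved bound for general distributions}

The improvement is not special to these examples. It vanishes only when the machines are related.

\begin{theorem}\label{thm:strict}
For every $D$ we have $\max\{A,H/m\}\le\Gamma\le H$. Moreover, $\Gamma=H$ if and only if $\bs\sim D$ is almost surely a multiple of one fixed vector. In particular, $\Gamma<H$ if $D=F^1\times\dots\times F^m$, $m\ge2$, and some $F^j$ is not a point mass.
\end{theorem}

\begin{proof}
The choice $w_j=t^j_{\min}/A$ gives $g_w\le1/A$, so $\Gamma\ge A$. The unit vectors give $\Gamma\ge\max_jH_j\ge H/m$. For every $w\in\Delta$,
\[
\E[g_w(\bs)]\ge\max_j\E\Big[\frac{w_j}{s^j}\Big]=\max_j\frac{w_j}{H_j}\ge\frac1H ,
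\]
so $\Gamma\le H$. If equality holds throughout, then $w_j/H_j=1/H$ for all $j$. Thus $w_j/s^j$ and its upper bound $g_w(\bs)$ have the same mean, and $\bs=w/g_w(\bs)$ almost surely. Conversely, if $\bs=\tau w$ for a fixed $w\in\Delta$ and a random scalar $\tau$, then $\E[g_w(\bs)]=\E[1/\tau]=1/H$. Finally, two independent positive variables with a constant ratio are both constant.
\end{proof}

The Pareto example with $\alpha\to0$ shows that $H/\Gamma$ can be arbitrarily close to $m$.

\subsection{Average-case ratio in wider settings}

We give three extensions, whose proofs are in the Appendix. Call a mechanism \emph{Bayesian truthful} if, for every machine and every true cost vector, the true report minimizes the expected cost when the other machines draw their vectors from $D$ and report them. This weaker requirement does not lower the limit.

\begin{theorem}\label{thm:bic}
Let $D$ be associated. For every $n$, every Bayesian truthful mechanism M satisfies $\E[SC_M]\ge\Gamma$. If the costs have finite means, then also $\ravg(M)\ge\Gamma/A-o(1)$ as $n\to\infty$, uniformly over such M.
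\end{theorem}

Theorem~\ref{thm:main}, like the theorem of \cite{GZ}, keeps $m$ fixed. Under a moment assumption, the tasks may outnumber the machines by any amount.

\begin{theorem}\label{thm:uniform}
Let $\mathcal F$ be a finite family of distributions on $[1,\infty)$, each with $1$ in its support and with a finite moment of some positive order. For every $\delta>0$ there is $n_0=n_0(\mathcal F,\delta)$ with the following property. Let $n\ge n_0$, let $m$ and the numbers $t^j_{\min}>0$ be arbitrary, and let $D$ be a product distribution under which each $s^j/t^j_{\min}$ has a law in $\mathcal F$. Then
\[
\ravg(C)\le\frac\Gamma A+\delta,\qquad\text{and}\qquad\ravg(M)\ge\frac\Gamma A-\delta\quad\text{for every truthful M}.
\]
\end{theorem}

For example, let all costs be i.i.d.\ from a fixed $F$ with $t_{\min}>0$ and a finite moment of positive order. By \eqref{eq:iid}, $\ravg(C)\to1$ as $n$ and $m$ tend to infinity, at any relative rate.

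Gao and Zhang \cite{GZ} also asked about non-identical and correlated machines. We settle two such cases.

\begin{theorem}\label{thm:ext}
Fix $m$, and suppose that all costs lie in a fixed compact subinterval of $(0,\infty)$.
\begin{enumerate}
\item[(a)] Let the machines be independent and divided into $d$ publicly known classes. Class $\nu$ has $n_\nu$ machines and a fixed associated distribution $D_\nu$. Let $A^*$ be the value of $A$ for the uniform mixture of the $D_\nu$, and let $\Gamma^*=\min_\pi\Gamma(\sum_\nu\pi_\nu D_\nu)$, where $\pi$ ranges over probability vectors. As $\min_\nu n_\nu\to\infty$, the infimum of $\ravg(M)$ over truthful M tends to $\Gamma^*/A^*$.
\item[(b)] Let a hidden state $\omega$ be drawn from a fixed law, and given $\omega$ let the cost vectors be i.i.d.\ from an associated distribution $D_\omega$. As $n\to\infty$, both $\ravg(C)$ and the infimum of $\ravg(M)$ over truthful M tend to $\E_\omega[\Gamma(D_\omega)/A(D_\omega)]$.
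\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}

For i.i.d.\ machines with independent or associated task costs bounded away from zero, the best limiting average-case ratio of a truthful mechanism is $\Gamma/A$. The constant of Gao and Zhang is optimal among mechanisms that treat the tasks separately, and linking the tasks improves it unless the machines are related. Mechanism C obtains the whole improvement without a prior, and it is never worse than K for any machine.

Several questions remain. Our lower bound uses association, and we do not determine the optimum for arbitrary dependence between tasks. Nor do we determine the exact optimum for finite $n$. The mechanism behind Theorem~\ref{thm:ext}(a) comes with no worst-case guarantee, and it would be interesting to know how much is lost there by insisting on the ratio $\frac{n+1}{2}$. Finally, our results concern social cost, and the corresponding questions for makespan are not addressed here.

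\section*{Appendix}

\subsection*{A: Proof of Theorem~\ref{thm:bic}}

As in Lemma~\ref{lem:lower}, Bayesian truthfulness makes $\bar c_i(\bs)=\E[c_i^M(\bs,\bt_{-i})]$ nondecreasing in $\bs$. With the same $w$ as there, \eqref{eq:value} and association give
\[
\E[w\cdot\bp_i]\le\E[g_w(\bt_i)\,\bar c_i(\bt_i)]\le\frac1\Gamma\,\E[c_i^M].
\]
Summing over $i$ yields $\E[SC_M]\ge\Gamma$.

Now assume finite means. Fix $\delta>0$ and let $\mathcal B$ be the event $\OPT>(1+\delta)A$. It implies $O_i>(1+\delta)A$, an event independent of $\bt_i$. Since $c_i^M\le\sum_jt_i^j$,
\[
\E[SC_M\mathbf 1_{\mathcal B}]\le n\,\E\Big[\sum_js^j\Big]\sum_j\big(1-F^j((1+\delta)t^j_{\min})\big)^{n-1}.
\]
The right-hand side does not depend on M and tends to $0$. Hence $\ravg(M)\ge(\Gamma-o(1))/((1+\delta)A)$, and $\delta$ was arbitrary. \qed

\subsection*{B: Proof of Theorem~\ref{thm:uniform}}

Write $a_j=t^j_{\min}$, and choose the unit of time so that $A=1$. Choose $\beta>0$ and $R<\infty$ such that $(\E[u^\beta])^{1/\beta}\le R$ whenever $u$ has a law in $\mathcal F$. The power mean inequality gives $H_j\le Ra_j$, so $\Gamma\le R$ by Theorem~\ref{thm:strict}.

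The map of Lemma~\ref{lem:pop} may take very large values on small tasks. We first replace it by one whose bound does not depend on the tasks.

\begin{lemma}\label{lem:smooth}
For every $\varepsilon\in(0,1)$ there is $L'=L'(\mathcal F,\varepsilon)$ such that every $D$ as in the theorem, with $A=1$, admits a measurable map $\bs\mapsto y(\bs)\in[0,L']^m$ with
\[
\bs\cdot y(\bs)\le(1+\varepsilon)(\Gamma+\varepsilon)\ \text{ almost surely},\qquad \E[y^j(\bs)]\ge1-\varepsilon\ \text{ for all }j .
\]
\end{lemma}

\begin{proof}
Let $q=\min_{F\in\mathcal F}F(1+\varepsilon)>0$, $\eta=q\varepsilon^3/4$ and $L'=R/\eta$. Let $J=\{j:a_j\ge\eta\}$, $\bs^J=(s^j)_{j\in J}$ and $A_0=\sum_{j\notin J}a_j$. Take $x$ from Lemma~\ref{lem:pop}.

For $j\in J$, set $y^j=\E[x^j\mid\bs^J]$. Then $\E[y^j]\ge1$ and $y^j\le\Gamma/\eta\le L'$. The time left for the other tasks is
\[
\sigma=\Gamma-\sum_{j\in J}s^jy^j=\E\Big[\sum_{j\notin J}s^jx^j\Bigm|\bs^J\Big].
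\]
It is a function of $\bs^J$, it lies in $[0,\Gamma]$, and $\E[\sigma]\ge A_0$.

For $j\notin J$, set
\[
V_j=\frac{\mathbf 1[s^j\le(1+\varepsilon)a_j]}{\Pr[s^j\le(1+\varepsilon)a_j]},\qquad W=\sum_{k\notin J}a_kV_k,\qquad
y^j=\frac{\sigma+\varepsilon}{\E[\sigma]+\varepsilon}\,V_j\,\mathbf 1[W\le A_0+\varepsilon].
\]
Here $\E[V_j]=1$ and $V_j\le1/q$, so $y^j\le2R/(\varepsilon q)\le L'$. Also $s^jV_j\le(1+\varepsilon)a_jV_j$, and hence
\[
\bs\cdot y\le\Gamma-\sigma+(1+\varepsilon)(\sigma+\varepsilon)\frac{A_0+\varepsilon}{\E[\sigma]+\varepsilon}\le(1+\varepsilon)(\Gamma+\varepsilon).
\]

It remains to bound $\E[y^j]$ for $j\notin J$. The variable $W_j=W-a_jV_j$ has mean at most $A_0$ and variance at most $\sum_{k\notin J}a_k^2/q\le\eta/q=\varepsilon^3/4$. By Chebyshev's inequality, $W_j\le A_0+\varepsilon/2$ with probability at least $1-\varepsilon$. In that case $W\le A_0+\varepsilon$, because $a_jV_j\le\eta/q\le\varepsilon/2$. Since $\sigma$, $V_j$ and $W_j$ are independent, $\E[y^j]\ge1-\varepsilon$.
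\end{proof}

\noindent\emph{Upper bound.} Fix $\varepsilon\in(0,1)$ and a machine $i$, and suppose that $N=n-1\ge2/\beta$. Give each machine $k\ne i$ the shares $y(\bt_k)/N$. The part of task $j$ that is still unassigned is
\[
e_j=\Big(1-\frac1N\sum_{k\ne i}y^j(\bt_k)\Big)_+ .
\]
By Lemma~\ref{lem:smooth} and the triangle inequality in $L^2$, we have $(\E[e_j^2])^{1/2}\le\varepsilon+L'/\sqrt N$.

Distribute this part among the same $N$ machines in the proportions of mechanism P, and scale down the shares of any task that is over-assigned. Task $j$ adds $e_jh_j/N$ to every load, where $h_j$ is the harmonic mean of $(t_k^j)_{k\ne i}$. Therefore
\[
N\,T_{-i}\le(1+\varepsilon)(\Gamma+\varepsilon)+\sum_je_jh_j .
\]
The harmonic mean is at most the geometric mean, and $2/N\le\beta$, so
\[
\E[h_j^2]\le\big(\E[(s^j)^{2/N}]\big)^N\le R^2a_j^2 .
\]
Using $\OPT\ge1$, $\sum_ja_j=1$ and the Cauchy--Schwarz inequality, we obtain
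\[
\ravg(C)\le\sum_i\E[T_{-i}]\le\frac nN\Big((1+\varepsilon)(\Gamma+\varepsilon)+R\varepsilon+\frac{RL'}{\sqrt N}\Big).
\]
As $\Gamma\le R$, this is at most $\Gamma+\delta$ if we first choose $\varepsilon$ small and then $n$ large, both in terms of $\mathcal F$ and $\delta$ only.

\smallskip
\noindent\emph{Lower bound.} Let $u_{(2)}$ be the second smallest of $n$ independent draws from a law in $\mathcal F$. By Markov's inequality, $\Pr[u_{(2)}>v]\le n(R/v)^{\beta(n-1)}$. So $u_{(2)}$ is integrable once $\beta(n-1)>1$. As further draws are added it decreases to $1$ almost surely, and thus $\E[u_{(2)}]\to1$. Let $\mu_n\to1$ be the largest of these expectations over the finite family $\mathcal F$. Then $\E[\sum_jt^j_{(2)}]\le\mu_n$. Lemma~\ref{lem:lower} and Jensen's inequality give
\[
\ravg(M)\ge\Gamma/\mu_n\ge\Gamma-R(\mu_n-1),
\]
which is at least $\Gamma-\delta$ for large $n$. \qed

\subsection*{C: Proof of Theorem~\ref{thm:ext}}

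\noindent\emph{Part (a), lower bound.} The function $\sum_\nu\pi_\nu\E_{D_\nu}[g_w]$ is continuous, linear in $\pi$ and convex in $w$. By the minimax theorem,
\[
\frac1{\Gamma^*}=\max_\pi\min_{w\in\Delta}\sum_\nu\pi_\nu\E_{D_\nu}[g_w]=\min_{w\in\Delta}\max_\nu\E_{D_\nu}[g_w].
\]
So a single $w$ satisfies $\E_{D_\nu}[g_w]\le1/\Gamma^*$ for all classes. With this $w$, inequality \eqref{eq:harris} holds for every machine, with $\Gamma^*$ in place of $\Gamma$. The rest of the proof of Lemma~\ref{lem:lower} is unchanged. It gives $\ravg(M)\ge\Gamma^*\,\E[(\sum_jt^j_{(2)})^{-1}]$, which tends to $\Gamma^*/A^*$.

\smallskip
\noindent\emph{Part (a), upper bound.} We use a weighted form of the LP mechanism of \cite{GKK}, and their argument for truthfulness. Let $\pi$ attain $\Gamma^*$, and put $\gamma_i=\pi_\nu/n_\nu$ for each machine $i$ of class $\nu$. Then $\sum_i\gamma_i=1$. The mechanism outputs the lexicographically smallest allocation that minimizes $\lambda$ subject to $\bt_i\cdot\bp_i\le\gamma_i\lambda$ for all $i$. Let $\lambda(\bt)$ be the minimum.

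All these constraints are tight. Otherwise we could move a small common fraction of every share to a machine with slack and decrease $\lambda$. So the social cost is $\lambda(\bt)$.

A machine with $\gamma_i=0$ never receives work. Suppose that a machine with $\gamma_i>0$ and true vector $\bs$ reports $\bt_i$ and incurs the cost $c$. Then $c\ge\gamma_i\lambda(\bt)$ and $c\ge\bs\cdot\bp_i(\bt)$. Thus $\bp(\bt)$ is feasible for the input $(\bs,\bt_{-i})$ with $\lambda=c/\gamma_i$, and $c\ge\gamma_i\lambda(\bs,\bt_{-i})$. This proves truthfulness.

Take $x$ from Lemma~\ref{lem:pop} for the mixture $\sum_\nu\pi_\nu D_\nu$, and let $X^j=\sum_i\gamma_ix^j(\bt_i)$. Its mean is at least $1$. Its variance tends to $0$, because $x$ is bounded and $\sum_i\gamma_i^2\le1/\min_\nu n_\nu$. The allocation $\gamma_ix^j(\bt_i)/X^j$ shows that $\lambda(\bt)\le\Gamma^*/\min_jX^j$ whenever this minimum is positive. So for every $\delta>0$, the ratio is at most $\Gamma^*/A^*+\delta$ with probability tending to $1$. The ratio is also bounded, since all costs lie in a fixed compact interval. Hence its expectation has upper limit at most $\Gamma^*/A^*$.

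\smallskip
\noindent\emph{Part (b).} Neither truthfulness nor mechanism C refers to a distribution. So Theorem~\ref{thm:main} and Lemma~\ref{lem:lower} apply conditionally on $\omega$. The conditional ratio of C and the conditional lower bound, which does not depend on M, both tend to $\Gamma(D_\omega)/A(D_\omega)$. Both are bounded uniformly in $n$ and $\omega$, and the claim follows by dominated convergence. \qed

\end{document}
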